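# Asynchronous Peak Bounds for Extended Dissipative Interval Type-2 Fuzzy Takagi-Sugeno Large-Scale Systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The energy-to-peak case of extended dissipativity bounds the outputs of all subsystems at one common instant. This paper asks what can be guaranteed when each of the $N$ subsystems peaks at its own time. Let $\Pi_i$ be the peak of the squared weighted output of subsystem $i$, and let $E$ be the initial storage plus the weighted disturbance energy. The usual estimate gives only $\sum_i\Pi_i\le NE$. We give decentralized linear matrix inequalities (LMIs), based on a constant dissipative Metzler comparison matrix, that guarantee $\sum_i\Pi_i^2\le 9E^2$ for every network size, graph and subsystem order. Hence $\sum_i\Pi_i\le3\sqrt N E$. Under these LMIs, neither the exponent 2 nor the rate $\sqrt N$ can be improved. The proof rests on a dimension-free $\ell_2$ to $\ell_4$ maximal inequality for positive contraction semigroups. We also settle the question for the quadratic certificate of Asadi Jokar et al. If all subsystems have order at most two, that certificate bounds $\sum_i\Pi_i/E$ by a large absolute constant. From order three on, with arbitrary initial states and numbers of rules, the factor $N$ is the best possible.

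**Keywords:** type-2 fuzzy, large-scale system, extended dissipativity, energy-to-peak performance, maximal inequality, state feedback.

## I. Introduction

A disturbance that enters a large-scale system reaches different subsystems at different times. A component is damaged if its output crosses a limit at any moment, whatever the other components are doing then. It is therefore natural to ask how many subsystems a disturbance of given energy can drive to a high peak.

Interval type-2 Takagi-Sugeno (T-S) models describe nonlinear plants with uncertain membership grades. In [2], state feedback is designed for such models under imperfect premise matching. The extended dissipativity index of [3] unifies $H_\infty$, passivity, dissipativity and $L_2$–$L_\infty$ performance. Asadi Jokar, Zamani, Manthouri and Sarbaz [1] combine these tools for large-scale systems. Their $L_2$–$L_\infty$ conclusion bounds $\sup_t\sum_i z_i^T\phi_iz_i$. This does not prevent the whole energy from visiting every subsystem in turn.

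Comparison matrices for composite systems go back to [4] and [5], and they are used in [6] to study the spatial decay of steady-state responses. Scalable input-to-state stability [7] bounds the largest subsystem response independently of network size. Size-independent $L_2$ gains and local energy bounds are given in [8]. These estimates do not count the subsystems that reach a given peak.

The closest mathematical results are maximal theorems. Stein [9] bounds the pointwise supremum over time of a symmetric Markov semigroup. Akcoglu [10] removes symmetry, but treats time averages. Le Merdy and Xu [11] treat analytic positive contraction semigroups, with a constant that depends on the semigroup. Norris, Peres and Zhai [12] bound the sum of the peak transition probabilities of a reversible Markov chain. For directed networks a uniform $\ell_2$ maximal bound is false, and we know of no earlier dimension-free substitute with a finite exponent.

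The contributions are as follows. First, we prove such a substitute, with the optimal exponent and with disturbance inputs (Lemma 1). Second, we use it in a decentralized design under which the $k$th largest peak is at most $3E/\sqrt k$ (Theorem 1). Third, we determine the worst-case growth in $N$ of the sum of peaks under the certificate of [1]. It changes from bounded to linear between subsystem orders two and three (Theorem 2).

Section II formulates the problem, and Section III gives the main results. Section IV contains two examples, and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation

We write $\mathrm{He}(A)=A+A^T$. The Euclidean norm is $|\cdot|$, and $\|\cdot\|$ is the spectral norm of a matrix or the $L_2$ norm of a signal. A matrix is Metzler if its off-diagonal entries are nonnegative. Subsystem $i$ has state $x_i\in\mathbf R^{n_i}$ and finitely many rules.

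**Plant Rule $l$:** **IF** $\varsigma_{i1}$ is $F_{i1}^l$ and … and $\varsigma_{i\psi}$ is $F^l_{i\psi}$, **THEN**

$$\dot x_i=A_{il}x_i+B_{il}u_i+D_{il}\omega_i+\sum_{k\ne i}\bar A_{ikl}x_k,\qquad z_i=C_{il}x_i. \tag{1}$$

**Controller Rule $j$:** **IF** $g_{i1}$ is $N^j_{i1}$ and … and $g_{i\Omega}$ is $N^j_{i\Omega}$, **THEN** $u_i=G_{ij}x_i$.

After type reduction, the plant and controller have nonnegative grades $\tilde w_{il}(x_i)$ and $\tilde m_{ij}(x_i)$, each family summing to one. With $h_{ilj}=\tilde w_{il}\tilde m_{ij}$, the closed loop is

$$\dot x_i=\sum_{l,j}h_{ilj}\Big\{(A_{il}+B_{il}G_{ij})x_i+D_{il}\omega_i+\sum_{k\ne i}\bar A_{ikl}x_k\Big\},\qquad z_i=\sum_l\tilde w_{il}C_{il}x_i. \tag{2}$$

The grades are uncertain, with known bounds $\underline\delta_{ilj}\le h_{ilj}\le\overline\delta_{ilj}$. Following [2], we say that symmetric matrices $\Xi_{ilj}$ *pass the footprint test* if there are symmetric $M_i$ and $W_{ilj}\succ0$ such that

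$$\Xi_{ilj}+W_{ilj}+M_i\succ0,\qquad \sum_{l,j}\Big(\overline\delta_{ilj}(\Xi_{ilj}+M_i)+(\overline\delta_{ilj}-\underline\delta_{ilj})W_{ilj}\Big)\prec M_i. \tag{3}$$

By Lemma 2, this makes $\sum_{l,j}h_{ilj}\Xi_{ilj}$ uniformly negative definite.

We study the case of extended dissipativity that contains a peak term (Definition 1). Fix $\phi_i\succeq0$ and $\psi_{3i}\succ0$, and put $J_i=\omega_i^T\psi_{3i}\omega_i$. For storage functions $V_i=x_i^TP_ix_i$ with $P_i\succ0$, define

$$E_i=V_i(0)+\int_0^\infty J_i\,dt,\qquad E=\sum_iE_i,\qquad \Pi_i=\sup_{t\ge0}z_i^T\phi_iz_i. \tag{4}$$

The usual guarantee is

$$\sum_iz_i(t)^T\phi_iz_i(t)\le\sum_iV_i(t)\le E\qquad(t\ge0). \tag{5}$$

It implies $\Pi_i\le E$, and hence $\sum_i\Pi_i\le NE$. Our problem is to find what more can be said about $(\Pi_1,\dots,\Pi_N)$.

In [1], (5) is obtained from the following certificate. Choose scalars $\tau_i\ge\tau_0>0$ and bounds $a_{ik}\ge\|\sum_l\tilde w_{il}\bar A_{ikl}\|$. Put $c_i=\tau_0^{-1}(N-1)\sum_{k\ne i}a_{ki}^2$, and require, for every value the grades can take,

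$$\sum_{l,j}h_{ilj}\begin{bmatrix}\mathrm{He}\big(P_i(A_{il}+B_{il}G_{ij})\big)+c_iI+\tau_iP_i^2&P_iD_{il}\\ *&-\psi_{3i}\end{bmatrix}\prec0,\qquad C_{il}^T\phi_iC_{il}\preceq P_i. \tag{6}$$

The printed LMIs of [1] contain misprints. Condition (6) is what they are designed to enforce in the energy-to-peak case, written in the variables $P_i=X_i^{-1}$.

## III. Main Result

We first design a controller with two properties:

1. The undisturbed closed loop is exponentially stable, and (5) holds for all square-integrable disturbances.
2. The individual peaks obey a joint bound that is independent of $N$.

**Theorem 1.** Let $\Lambda=(\lambda_{ik})$ be a constant $N\times N$ Metzler matrix with $\Lambda+\Lambda^T\preceq0$. Suppose that there are $X_i\succ0$ and $Y_{ij}$ such that the matrices

$$\Xi_{ilj}=\begin{bmatrix}\mathrm{He}(A_{il}X_i+B_{il}Y_{ij})-2\lambda_{ii}X_i&D_{il}\\ *&-\psi_{3i}\end{bmatrix} \tag{7}$$

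pass the footprint test (3), and such that, for all $i$, $l$ and $k\neq i$,

$$\begin{bmatrix}\lambda_{ik}X_i&\bar A_{ikl}X_k\\ *&\lambda_{ik}X_k\end{bmatrix}\succeq0,\qquad\begin{bmatrix}X_i&X_iC_{il}^T\phi_i^{1/2}\\ *&I\end{bmatrix}\succeq0. \tag{8}$$

Set $P_i=X_i^{-1}$ and $G_{ij}=Y_{ij}X_i^{-1}$. Then (2) is exponentially stable for $\omega=0$. For every initial state and every $\omega\in L_2$, (5) holds and

$$\sum_{i=1}^N\Pi_i^2\le9E^2. \tag{9}$$

**Proof.** Evaluate $\sum_{l,j}h_{ilj}\Xi_{ilj}$ on the vector $(P_ix_i,\omega_i)$ and use Lemma 2. The first LMI in (8) gives $|x_i^TP_i\bar A_{ikl}x_k|\le\lambda_{ik}\sqrt{V_iV_k}$. Hence, for some $\varepsilon>0$,

$$\dot V_i\le2\sum_{k=1}^N\lambda_{ik}\sqrt{V_iV_k}+J_i-\varepsilon V_i. \tag{10}$$

The second LMI in (8) and convexity give $z_i^T\phi_iz_i\le V_i$. Summing (10) over $i$ proves stability and (5). Lemma 1, applied on $[0,T]$ with $T\to\infty$, proves (9). This completes the proof.

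**Remark 1:** For fixed $\Lambda$, the conditions are LMIs. They are of the classical M-matrix type [4], [5], and the new part is the conclusion (9). They contain no factor $N-1$, and they measure each interconnection in the norms defined by the storage functions.

**Corollary.** Under the conditions of Theorem 1, the $k$th largest peak is at most $3E/\sqrt k$. For $E>0$, at most $9/\varepsilon^2$ subsystems have $\Pi_i\ge\varepsilon E$. Moreover,

$$\sum_i\Pi_i\le3\sqrt N\,E .$$

These statements follow directly from (9) and the Cauchy–Schwarz inequality. Example 1 shows that they are sharp up to constant factors.

**Remark 2:** Taking $V_i=(e^{t\Lambda}x)_i^2$ with $x\ge0$ in Lemma 1, and using positivity of $e^{t\Lambda}$, gives

$$\Big(\sum_i\sup_{t\ge0}|(e^{t\Lambda}x)_i|^4\Big)^{1/4}\le\sqrt3\,|x|\qquad(x\in\mathbf R^N)$$

for every Metzler $\Lambda$ with $\Lambda+\Lambda^T\preceq0$. No smaller exponent gives a dimension-free bound. To see this, let $\lambda_{ii}=-1$ and $\lambda_{i,i-1}=1$, with all other entries zero. Let $N=W^2$ for a large integer $W$, and let $x$ be the indicator of $\{1,\dots,2W+1\}$. For $W<i\le W^2/2$ and $t=i-1-W$, Chebyshev's inequality for the Poisson law gives $(e^{t\Lambda}x)_i\ge1/2$. Thus the $\ell_r$ norm of the peaks is at least of order $W^{2/r}$, while $|x|$ is of order $W^{1/2}$.

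We now turn to the certificate of [1].

**Theorem 2.**

(a) There is an absolute constant $K$ such that every system satisfying (6), with all $n_i\le2$, obeys $\sum_i\Pi_i\le KE$.

(b) Let $N\ge2$, $n\ge3$ and $0<\varepsilon<1$. There are a system with $N$ subsystems of order $n$ that satisfies (6), and a nonzero initial state, such that for $\omega=0$,

$$\Pi_i\ge(1-\varepsilon)E\qquad\text{for every }i .$$

The grades of subsystem $i$ are Lipschitz functions of one linear function of $x_i$. The number of rules depends on $N$ and $\varepsilon$.

**Proof of (a).** By (5), which is rederived below, we may assume $N\ge3$. Work on a finite interval $[0,T]$. We may also assume that all $a_{ik}>0$. Indeed, a small increase of the $a_{ik}$ can be absorbed by adding a small multiple of $|x_i|^2$ to $J_i$, and this addition vanishes in the limit.

Define the nonnegative signals and the matrix

$$y_i=\sqrt{c_i}\,|x_i|,\qquad\rho_i=\sqrt{\tau_i}\,|P_ix_i|,\qquad q=\Gamma y,\qquad\Gamma_{ik}=\frac{a_{ik}}{\sqrt{\tau_0c_k}}\ \ (k\ne i),\quad\Gamma_{ii}=0 .$$

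Condition (6) gives

$$\dot V_i\le F_i-(q_i-\rho_i)^2+J_i,\qquad F_i=q_i^2-y_i^2. \tag{11}$$

Each column of $\Gamma$ has squared norm $1/(N-1)$, and each row has at most $N-1$ nonzero entries. The Cauchy–Schwarz inequality gives $|q|\le|y|$, so $\sum_iF_i\le0$ and (5) follows. The squared Frobenius norm of $\Gamma$ is $N/(N-1)\le3/2$. Its two largest singular values therefore satisfy $\sigma_1\le1$ and $\sigma_2^2\le3/4$.

*Step 1: the signals follow one scalar function.* By the Perron–Frobenius theorem, the leading right and left unit singular vectors $b$ and $b'$ can be taken positive. Put $\theta=b^Ty\ge0$, and write

$$y=\theta b+y^\perp,\qquad q=\sigma_1\theta b'+q^\perp .$$

Then $|q^\perp|^2\le\frac34|y^\perp|^2$ and $|y|^2-|q|^2\ge\frac14|y^\perp|^2$. Summing and integrating (11) yields

$$\|y^\perp\|\le2\sqrt E,\qquad\|q^\perp\|\le\sqrt{3E},\qquad\|q-\rho\|\le\sqrt E .$$

Integrating (11) for a single $i$ gives $\|y_i\|^2-\|q_i\|^2\le E_i$. These differences have a nonnegative sum, so their absolute values sum to at most $2E$. Hence $\sum_i(\|y_i\|-\|q_i\|)^2\le2E$.

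The vector $(\|y_i\|)_i$ is within $\|y^\perp\|$ of $\|\theta\|b$. The vector $(\|q_i\|)_i$ is within $\|q^\perp\|$ of $\sigma_1\|\theta\|b'$. Therefore

$$\|\theta\|\,|b-\sigma_1b'|\le(2+\sqrt2+\sqrt3)\sqrt E .$$

It follows that $\|q-\theta b\|\le7\sqrt E$ and $\|\rho-\theta b\|\le8\sqrt E$. Let $e_i(t)$ be the largest of $|y_i-b_i\theta|$, $|q_i-b_i\theta|$ and $|\rho_i-b_i\theta|$. Then

$$\mathcal E:=\sum_i\|e_i\|^2\le117E,\qquad|F_i|\le4b_i\theta e_i+e_i^2. \tag{12}$$

*Step 2: use of the order.* If $n_i=2$, the Cayley–Hamilton theorem gives $(\operatorname{tr}P_i)P_i=P_i^2+(\det P_i)I$. Hence $V_i=\alpha_i\rho_i^2+\beta_iy_i^2$ with constants $\alpha_i,\beta_i>0$. Such a representation also exists if $n_i=1$. Put $\mu_i=(\alpha_i+\beta_i)b_i^2$ and $\zeta_i=\sqrt{V_i/\mu_i}$. Since $b_i\zeta_i$ lies between $\rho_i$ and $y_i$,

$$b_i|\zeta_i-\theta|\le e_i. \tag{13}$$

*Step 3: summation over levels.* For $\ell\in2^{\mathbf Z}$, define

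$$g_\ell(\zeta)=\frac{\min\{(\zeta-\ell)_+,\ell\}}{\zeta},\quad g_\ell(0)=0,\qquad Q_\ell=\sum_i\mu_i\int_0^{\zeta_i}2s\,g_\ell(s)\,ds .$$

Each function $\zeta g_\ell(\zeta)$ is nondecreasing, and these functions sum to $\zeta$. Consequently,

$$\sum_\ell|g_\ell(\zeta)-g_\ell(\theta)|\le2,\qquad\theta\sum_\ell|g_\ell(\zeta)-g_\ell(\theta)|\le2|\zeta-\theta| .$$

Since $\sum_iF_i\le0$, inequality (11) gives

$$\dot Q_\ell=\sum_ig_\ell(\zeta_i)\dot V_i\le\sum_i|g_\ell(\zeta_i)-g_\ell(\theta)|\,|F_i|+\sum_ig_\ell(\zeta_i)J_i .$$

By (12) and (13), the right sides sum over $\ell$ to at most $\sum_i(10e_i^2+J_i)$. Thus

$$\sum_\ell\max_tQ_\ell\le E+10\mathcal E,\qquad Q_\ell(t)\ge\ell^2\sum_{i:\,\zeta_i(t)\ge2\ell}\mu_i. \tag{14}$$

*Step 4: the individual peaks.* Assign to each $i$ with $V_i\not\equiv0$ the level $\ell$ for which $16\ell\le\max\zeta_i<32\ell$. Then $256\mu_i\ell^2\le\max V_i\le1024\mu_i\ell^2$. Let $I_\ell=\{t:\theta(t)\ge4\ell\}$, and let $|I_\ell|$ be its measure. There are three cases.

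(i) Suppose $b_i^2|I_\ell|\ge\mu_i$, and $\zeta_i\ge2\ell$ on at least half of $I_\ell$. Averaging the second inequality in (14) over $I_\ell$ shows that the indices of this type at level $\ell$ satisfy $\ell^2\sum\mu_i\le2\max Q_\ell$. Over all levels, they contribute at most $2048(E+10\mathcal E)$ to $\sum_i\max V_i$.

(ii) Suppose $b_i^2|I_\ell|\ge\mu_i$, and (i) fails. By (13), $e_i\ge2b_i\ell$ on at least half of $I_\ell$. Hence $\|e_i\|^2\ge2\mu_i\ell^2$, and $\max V_i\le512\|e_i\|^2$.

(iii) Suppose $b_i^2|I_\ell|<\mu_i$. Consider the interval that ends at a peak of $\zeta_i$ and starts at the last earlier time with $\zeta_i\le8\ell$, or at $0$ if there is none. On this interval, $8\ell\le\zeta_i<32\ell$.

Outside $I_\ell$ we have $b_i\theta\le b_i(\zeta_i-\theta)\le e_i$, so $F_i\le5e_i^2$. Inside $I_\ell$ we have

$$F_i\le128b_i\ell e_i+5e_i^2\le64b_i^2\ell^2+69e_i^2 .$$

Integrating (11) gives $\max V_i\le E_i+128\mu_i\ell^2+69\|e_i\|^2$. Since $128\mu_i\ell^2\le\frac12\max V_i$, we obtain $\max V_i\le2E_i+138\|e_i\|^2$.

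Adding the three cases gives $\sum_i\max V_i\le2050E+20992\,\mathcal E$. By (12), part (a) follows as $T\to\infty$.

**Proof of (b).** It suffices to treat $n=3$, since decoupled stable states can be appended. We first construct a trajectory and then a model that produces it.

*Step 1: the trajectory.* Put $\eta=\varepsilon/(2N+2)$. Choose smooth functions $U_i:[0,1]\to[2\eta,1]$ with $\sum_iU_i=1$ and $\max U_i\ge1-2N\eta$. Choose $L>1$ so that $\kappa_0=2L/(1+L^2)<\eta/9$, and set

$$P=\operatorname{diag}(L,1,L^{-1}),\quad f_1=(0,1,0)^T,\quad f_2=\frac{(1,0,L)^T}{\sqrt{1+L^2}},\quad\nu=\frac{(L,0,-1)^T}{\sqrt{1+L^2}} .$$

The vectors $f_1,f_2,\nu$ are orthonormal. For $x=y(f_1\cos\vartheta+f_2\sin\vartheta)$ with $y>0$,

$$|Px|=|x|=y,\qquad x^TPx=y^2(\cos^2\vartheta+\kappa_0\sin^2\vartheta). \tag{15}$$

For small $\delta>0$ and $0\le t\le1/\delta$, define

$$y_i(t)=2-\delta\,\frac{N-1}{4N}\,U_i'(\delta t),\qquad v_i(t)=U_i(\delta t)-\eta\delta t .$$

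If $\delta$ is small enough, then $y_i\in[3/2,3]$ and $v_i/y_i^2\in(\kappa_0,1)$. By (15), there are smooth curves $x_i^0$ in the span of $f_1,f_2$ with $|Px_i^0|=|x_i^0|=y_i$ and $(x_i^0)^TPx_i^0=v_i$. Since $\sum_iy_i=2N$,

$$2y_i\Big(\frac1{N-1}\sum_{k\ne i}y_k-y_i\Big)=\delta U_i'+O(\delta^2)>\delta U_i'-\eta\delta=\dot v_i$$

for small $\delta$. Fix such a $\delta$.

The inequality is strict on a compact interval. We can therefore choose $\kappa<1$ close to one and $\delta'>0$ small so that the curves $x_i=x_i^0+\delta't\,\nu$ are nonzero and satisfy

$$\frac d{dt}(x_i^TPx_i)<-|x_i|^2-|Px_i|^2+\frac{2\kappa}{N-1}|Px_i|\sum_{k\ne i}|x_k|. \tag{16}$$

We also take $\delta'$ small enough that $\max_tx_i^TPx_i\ge1-(2N+2)\eta=1-\varepsilon$. The total initial storage is $1$.

*Step 2: the matrices.* Along this trajectory, put

$$\bar A_{ik}(t)=\frac{\kappa}{N-1}\,\frac{Px_ix_k^T}{|Px_i||x_k|},\qquad s_i=P\Big(\dot x_i-\sum_{k\ne i}\bar A_{ik}x_k\Big)+\tfrac12(P^2+I)x_i .$$

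Inequality (16) says that $x_i^Ts_i<0$. Define

$$R_i=\frac{s_ix_i^T-x_is_i^T+(x_i^Ts_i)I}{|x_i|^2},\qquad A_i(t)=P^{-1}\big(R_i-\tfrac12(P^2+I)\big).$$

Then $R_ix_i=s_i$ and $\mathrm{He}(R_i)\prec0$. Hence $\dot x_i=A_ix_i+\sum_{k\ne i}\bar A_{ik}x_k$, and

$$\mathrm{He}(PA_i)+P^2+I\prec0,\qquad\|\bar A_{ik}\|<\frac1{N-1}. \tag{17}$$

*Step 3: the rules.* For each $i$, the compact curve $t\mapsto(A_i,(\bar A_{ik})_k)$ lies in the open convex set defined by (17). Cover it by the interiors of finitely many simplices contained in that set. Their vertices will be the rule matrices.

Glue the barycentric coordinates with a smooth partition of unity in $t$. This gives smooth weights $w_{il}(t)\ge0$, summing to one, that reproduce the curve exactly. Extend them as constants outside $[0,1/\delta]$.

Since $\nu^Tx_i(t)=\delta't$, the grades $\tilde w_{il}(x_i)=w_{il}(\nu^Tx_i/\delta')$ define a locally Lipschitz T-S system with the constructed trajectory as a solution. Take

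$$B_{il}=0,\quad D_{il}=0,\quad C_{il}=P^{1/2},\quad\phi_i=I,\quad P_i=P,\quad a_{ik}=\frac1{N-1},\quad\tau_i=\tau_0=1 .$$

Then $c_i=1$, and (17) gives (6) rule by rule. Finally, $E=1$ and $\Pi_i\ge1-\varepsilon$ for every $i$. This completes the proof.

**Remark 3:** The proof gives $K<2.5\times10^6$. We have not optimized this number, and part (a) should be read as a statement about growth in $N$.

**Remark 4:** The factor $N-1$ in $c_i$ creates the gap between $\sigma_1$ and the remaining singular values whenever $\sigma_1$ is close to one. At orders one and two, the storage is determined by $|x_i|$ and $|P_ix_i|$, so this gap ties the subsystems together. At order three, (15) lets a subsystem change its storage while both norms stay fixed.

**Remark 5:** By Lemma 2, the example in (b) also passes the footprint test with grade bounds $0$ and $1$. Thus the failure occurs for the slack-matrix LMIs as well as for the pointwise inequality (6).

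## IV. Examples

**Example 1 (sharpness of Theorem 1).** Consider the one-rule cascade

$$\dot x_1=-ax_1+\omega,\qquad\dot x_i=-ax_i+x_{i-1}\quad(2\le i\le N),\qquad z_i=x_i .$$

Take $X_i=\phi_i=\psi_{3i}=1$. Let $\lambda_{11}=-\frac12$, let $\lambda_{ii}=-1$ and $\lambda_{i,i-1}=1$ for $i\ge2$, and let all other entries be zero. Then

$$r^T(\Lambda+\Lambda^T)r=-\sum_{i\ge2}(r_i-r_{i-1})^2-r_N^2\le0 ,$$

and the conditions of Theorem 1 hold for every $a>1$.

Let $x(0)=0$ and $W=\sqrt{5N}$. Apply the input $\omega=(2W)^{-1/2}$ on $[0,2W]$, and zero afterwards, so that $E=1$. For $a=1$, the impulse response of $x_i$ is the gamma density with mean and variance $i$. Chebyshev's inequality gives

$$x_i(i+W)\ge(2W)^{-1/2}\Big(1-\frac i{W^2}\Big)\ge\frac45(2W)^{-1/2}.$$

The square of the last expression exceeds $1/(7\sqrt N)$. By continuity, for $a>1$ close to one,

$$\Pi_i\ge\frac E{7\sqrt N}\qquad\text{for all }i=1,\dots,N. \tag{18}$$

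Thus $\sum_i\Pi_i\ge\sqrt NE/7$, and $\sum_i\Pi_i^s/E^s$ is unbounded in $N$ for every $0<s<2$. Taking $N=k$ shows that the bound on the $k$th largest peak is sharp within a factor of 21.

For this cascade with $N\ge2$, certificate (6) requires $a>\sqrt{N-1}$. The stronger conclusion of Theorem 2(a) is therefore paid for by damping that grows with the network.

**Example 2 (a row of inverted pendulums).** Extend the T-S pendulum model of [1] to a row or ring of any length. Use

$$A_{il}=\begin{bmatrix}0&1\\ \gamma_{il}&0\end{bmatrix},\quad B_{il}=D_{il}=\begin{bmatrix}0\\0.5\end{bmatrix},\quad\bar A_{ikl}=\begin{bmatrix}0&0\\ \kappa_{ik}&0\end{bmatrix},\quad C_{il}=[1\ \ 1].$$

Here $5.38\le\gamma_{il}\le9.01$, and $|\kappa_{ik}|\le0.25$ for at most two neighbours. All other couplings are zero. Choose

$$V_i=x_{i1}^2+z_i^2,\qquad G_{ij}=[-23.4\ \ -9],\qquad\phi_i=1,\qquad\psi_{3i}=\tfrac19 .$$

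Take $\lambda_{ii}=-0.5$, and $\lambda_{ik}=0.25$ for neighbours. Then $\Lambda+\Lambda^T\preceq0$ by diagonal dominance, and (8) holds. The quadratic form associated with (7) is

$$-x_{i1}^2+2(\gamma_{il}-7.2)x_{i1}z_i-6z_i^2+z_i\omega_i-\tfrac19\omega_i^2 .$$

It is negative definite because $1.82^2+9/4<6$. Lemma 2 and Theorem 1 therefore apply for arbitrary grades. From zero initial state,

$$\sum_i\sup_t|z_i(t)|^4\le\tfrac19\|\omega\|^4 .$$

For instance, at most 69 pendulums ever reach $|z_i|\ge0.2\|\omega\|$ for $\omega\ne0$, however long the row is.

## V. Conclusion

This paper studied the individual output peaks of interval type-2 fuzzy large-scale systems. LMIs based on a constant dissipative Metzler comparison matrix guarantee $\sum_i\Pi_i^2\le9E^2$ for all network sizes and subsystem orders, and the exponent is optimal. The certificate of [1] bounds the sum of the peaks independently of $N$ for subsystems of order at most two. From order three on, and with arbitrary initial states, it permits every subsystem to approach the full bound in turn. The best constants in (9) and in Theorem 2(a) remain open.

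## VI. Appendix

**Definition 1.** ([3], in the form used in [1]) A system is extended dissipative if, for some scalar $\varrho$, all $t\ge0$ and all $\omega\in L_2$,

$$\int_0^t\big(z^T\psi_1z+2z^T\psi_2\omega+\omega^T\psi_3\omega\big)ds-z(t)^T\phi z(t)\ge\varrho .$$

When $\phi\ne0$, the standing assumptions of [1] and [3] require $\psi_1=0$, $\psi_2=0$, $\psi_3\succ0$ and no disturbance feedthrough. With block-diagonal weights, this is the setting of Section II, and one takes $\varrho=-\sum_iV_i(0)$.

**Lemma 1.** Let $\Lambda$ be a constant Metzler matrix with $\Lambda+\Lambda^T\preceq0$. On $[0,T]$, let $V_i\ge0$ be absolutely continuous and let $J_i\ge0$ be integrable. Suppose that, almost everywhere,

$$\dot V_i\le2\sum_k\lambda_{ik}\sqrt{V_iV_k}+J_i .$$

Put $E_i=V_i(0)+\int_0^TJ_i$ and $E=\sum_iE_i$. Then $\sum_i\max_tV_i^2\le9E^2$.

**Proof.** The argument uses a sum over pairs with a kink on the diagonal, in the spirit of Glimm's interaction potential [13].

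Replacing $V_i$ by $V_i+\varepsilon$ and $J_i$ by $J_i+2|\lambda_{ii}|\varepsilon$ preserves the hypothesis. We may therefore assume $V_i>0$. The total storage $V=\sum_iV_i$ satisfies $V\le E$.

*Step 1: normalization and energy balance.* Apply the Perron–Frobenius theorem to the irreducible blocks of the symmetric matrix $\Lambda+\Lambda^T$. This gives a vector $\xi>0$ with $(\Lambda+\Lambda^T)\xi\le0$. Define

$$\pi_i=\int_0^TV_i\,dt,\qquad s_i=\sqrt{V_i/\pi_i},$$

so that $\|s_i\|=1$. For $i\ne k$, put

$$p_{ik}=\sqrt{\lambda_{ik}\pi_k\xi_i/\xi_k},\qquad q_{ik}=\sqrt{\lambda_{ik}\pi_i\xi_k/\xi_i}.$$

Then $p_{ik}q_{ik}=\lambda_{ik}\sqrt{\pi_i\pi_k}$ and $\sum_{k\ne i}(q_{ik}^2+p_{ki}^2)\le-2\lambda_{ii}\pi_i$. The hypothesis therefore takes the form

$$\dot V_i=\sum_{k\ne i}2p_{ik}q_{ik}s_i(s_k-s_i)+d_is_i^2+J_i-\chi_i, \tag{19}$$

where $\chi_i\ge0$ and $d_i=\sum_{k\ne i}(2p_{ik}q_{ik}-q_{ik}^2-p_{ki}^2)$.

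Below, $\sum'$ runs over ordered pairs $i\ne k$, and $p,q$ stand for $p_{ik},q_{ik}$. For arbitrary numbers $H_i$,

$$\sum_id_iH_i+{\sum}'pq(H_k-H_i)={\sum}'(p-q)(qH_i-pH_k). \tag{20}$$

Set

$$\mathcal D={\sum}'pq\|s_i-s_k\|^2,\qquad\mathcal M={\sum}'(p-q)^2,\qquad\mathcal X=\sum_i\int_0^T\chi_i\,dt .$$

Taking $H_i=1$ in (20) gives $\sum_id_i=-\mathcal M$. Since $\int2s_i(s_k-s_i)=-\|s_i-s_k\|^2$, integration of (19) gives

$$V_i(T)+\sum_{k\ne i}p_{ik}q_{ik}\|s_i-s_k\|^2+\int_0^T\chi_i\,dt=d_i+E_i .$$

In particular $d_i\ge-E_i$. It follows that

$$\mathcal D+\mathcal M+\mathcal X=E-V(T),\qquad\sum_i|d_i|\le2E-\mathcal M. \tag{21}$$

*Step 2: an estimate on sublevel sets.* Fix a time at which (19) holds, a level $\theta>0$, and a set $S$ with

$$\{i:s_i<\theta\}\subseteq S\subseteq\{i:s_i\le\theta\}.$$

Define

$$g_i=\mathbf 1_S(i)\frac{s_i^2}{\theta^2}\in[0,1],\qquad H(s)=\frac{\min(s,\theta)^4}{2\theta^2},\qquad H_i=H(s_i).$$

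The function $3s^2-H(s)$ is convex on $[0,\infty)$, and $2g_is_i$ is a one-sided derivative of $H$ at $s_i$. Hence

$$2g_is_i(s_k-s_i)\ge H_k-H_i-3(s_k-s_i)^2 .$$

Multiply (19) by $g_i$, sum over $i$, and use (20). This gives

$$\sum_ig_i\dot V_i\ge{\sum}'\Big[(p-q)(qH_i-pH_k)-3pq(s_i-s_k)^2\Big]+\sum_id_i(g_is_i^2-H_i)-\sum_i\chi_i. \tag{22}$$

We have the elementary bounds

$$0\le H_i\le\tfrac12s_i^2,\qquad|H_i-H_k|\le|s_i^2-s_k^2|,\qquad|g_is_i^2-H_i|\le\tfrac12s_i^2 .$$

Let $o=k$ if $p\ge q$, and $o=i$ otherwise. Then

$$(p-q)(qH_i-pH_k)=(p-q)\min(p,q)(H_i-H_k)-(p-q)^2H_o .$$

Consequently, (22) implies

$$\sum_{i\in S}s_i^2\dot V_i\ge-\theta^2R(t), \tag{23}$$

where the following nonnegative function depends on neither $\theta$ nor $S$:

$$R={\sum}'\Big[\sqrt{pq}\,|p-q|\,|s_i^2-s_k^2|+\tfrac12(p-q)^2s_o^2+3pq(s_i-s_k)^2\Big]+\tfrac12\sum_i|d_i|s_i^2+\sum_i\chi_i .$$

Since $\int|s_i^2-s_k^2|\le2\|s_i-s_k\|$, the Cauchy–Schwarz inequality and (21) give

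$$\int_0^TR\,dt\le2\sqrt{\mathcal D\mathcal M}+3\mathcal D+E+\mathcal X\le\tfrac92E-\tfrac72V(T). \tag{24}$$

The last step uses $2\sqrt{\mathcal D\mathcal M}\le\mathcal D/2+2\mathcal M$.

*Step 3: the pair potential.* Define

$$\Psi=\sum_{i,k=1}^N\pi_i\pi_k\min(s_i,s_k)^4 .$$

This function is absolutely continuous, and $\sum_iV_i^2\le\Psi\le V^2$.

At almost every time, all $s_i$ are differentiable, and $\dot s_i=\dot s_k$ whenever $s_i=s_k$. At such a time, number the indices so that $s_1\le\dots\le s_N$. Put $S_0=0$ and $S_k=\sum_{i\le k}s_i^2\dot V_i$. Differentiation gives

$$\dot\Psi=2\sum_k\pi_k(S_k+S_{k-1}).$$

Both $\{1,\dots,k\}$ and $\{1,\dots,k-1\}$ are admissible in (23) with $\theta=s_k$. Therefore

$$S_k+S_{k-1}=|S_k-S_{k-1}|+2\min(S_k,S_{k-1})\ge s_k^2\big(|\dot V_k|-2R\big).$$

It follows that

$$\sum_k\Big|\frac d{dt}V_k^2\Big|\le\dot\Psi+4VR. \tag{25}$$

For each $k$,

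$$2\max_tV_k^2\le V_k(0)^2+V_k(T)^2+\int_0^T\Big|\frac d{dt}V_k^2\Big|\,dt .$$

Sum over $k$, and use (24), (25), $V\le E$ and the two bounds on $\Psi$. The result is

$$2\sum_k\max_tV_k^2\le2V(T)^2+4E\big(\tfrac92E-\tfrac72V(T)\big)\le18E^2 .$$

This completes the proof.

**Lemma 2.** (The slack-matrix argument of [2].) If (3) holds, then $\sum_{l,j}h_{ilj}\Xi_{ilj}$ is bounded above by a constant negative definite matrix. Conversely, if every $\Xi_{ilj}\prec0$, then (3) is feasible with $\underline\delta_{ilj}=0$ and $\overline\delta_{ilj}=1$.

**Proof.** Omitting indices, we have

$$h(\Xi+M)\preceq\overline\delta(\Xi+M)+(\overline\delta-h)W\preceq\overline\delta(\Xi+M)+(\overline\delta-\underline\delta)W .$$

Sum over $l,j$ and subtract $M$ to obtain the first claim. For the converse, take $M=\varepsilon I$ and $W_{lj}=-\Xi_{lj}-M+\varepsilon'I$, with $\varepsilon>0$ small and then $\varepsilon'>0$ sufficiently small. This completes the proof.

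## References

[1] M. Asadi Jokar, I. Zamani, M. Manthouri and M. Sarbaz, "A novel robust extended dissipativity state feedback control system design for interval type-2 fuzzy Takagi-Sugeno large-scale systems," arXiv:2108.13799, 2021.

[2] H. K. Lam, H. Li, C. Deters, E. L. Secco, H. A. Wurdemann and K. Althoefer, "Control design for interval type-2 fuzzy systems under imperfect premise matching," *IEEE Trans. Ind. Electron.*, vol. 61, 2014.

[3] B. Zhang, W. X. Zheng and S. Xu, "Filtering of Markovian jump delay systems based on a new performance index," *IEEE Trans. Circuits Syst. I*, vol. 60, 2013.

[4] M. Araki and B. Kondo, "Stability and transient behavior of composite nonlinear systems," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[5] D. D. Šiljak, *Large-Scale Dynamic Systems: Stability and Structure*, North-Holland, 1978.

[6] F. Deroo, S. Hirche and B. D. O. Anderson, "Spatial decay analysis in interconnected dynamical systems using vector Lyapunov functions," *Proc. IEEE Conf. Decision and Control*, 2014.

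[7] B. Besselink and S. Knorn, "Scalable input-to-state stability for performance analysis of large-scale networks," *IEEE Control Syst. Lett.*, vol. 2, 2018.

[8] M. Axelson-Fisk, B. Besselink and S. Knorn, "Dissipativity-based scalable $L_2$-gain analysis for nonlinear networked systems," *Proc. European Control Conf.*, 2024.

[9] E. M. Stein, "On the maximal ergodic theorem," *Proc. Natl. Acad. Sci. USA*, vol. 47, 1961.

[10] M. A. Akcoglu, "A pointwise ergodic theorem in $L_p$-spaces," *Canad. J. Math.*, vol. 27, 1975.

[11] C. Le Merdy and Q. Xu, "Maximal theorems and square functions for analytic operators on $L^p$-spaces," arXiv:1011.1360.

[12] J. Norris, Y. Peres and A. Zhai, "Surprise probabilities in Markov chains," arXiv:1408.0822.

[13] J. Glimm, "Solutions in the large for nonlinear hyperbolic systems of equations," *Comm. Pure Appl. Math.*, vol. 18, 1965.
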